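# A Short Proof That Consistency Is Localizability Plus Weak Consistency in Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov (2009) showed that a learning method is consistent exactly when it has one local property, uniform approximate localizability, and one global property, weak consistency in mean. We give a short, self-contained proof of their theorem, with the original definitions and no added assumptions. We rewrite the global property as a linear inequality, and use one covering bound to integrate that inequality over all balls of a given radius. No differentiation theorem is needed. The proof applies to every localizable set of distributions, and the result for classifiers follows in a few more lines.

**Keywords:** consistency, localizability, covering inequality, regression, classification

## 1. Introduction

A learning method $f$ receives an i.i.d. sample $S_n$ from an unknown distribution, together with a point $x$, and returns an estimate $f(S_n,x)$ of $f^*(x)=E(y|x)$. It is *consistent* if its expected error tends to 0 whatever the distribution. Some consistent methods, such as nearest-neighbor rules, are designed to look only at data near $x$. Others fit a single function to the whole sample. Zakai and Ritov (2009) showed that even the latter give almost the same answers, up to a slight smoothing, when the data far from $x$ are discarded. Their main result (Theorem 4 and Corollary 7 there) is

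$$\textbf{Consistency}\iff\textbf{UAL and WCM}\iff\textbf{UAL and UALC}.$$

Informally, UAL says that $f$ agrees with its localized versions, and UALC says that those versions are consistent. WCM says that $f$ does well when $f^*$ is nearly constant.

Almost all the work lies in showing that WCM implies UALC. The original argument follows the error at each point $x$ as the ball $B_{x,r}$ around it shrinks. This calls for two almost-everywhere differentiation theorems for an arbitrary marginal $\mu$, both quoted from Devroye (1981): one for averages of $f^*$, and one for $r^d/\mu(B_{x,r})$. Two separate recursive constructions then select the radii.

We instead integrate over $x$ while $r$ is still fixed. This is possible because WCM yields an error bound that is *linear* in the distance from $f^*$ to an arbitrary constant. On $B_{x,r}$ we take the constant to be $g(x)$, where $g$ is a continuous approximation of $f^*$. An elementary covering bound, which we prove, then replaces both differentiation theorems. One diagonal lemma, used twice, replaces the recursions.

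This also removes a step that is not valid for all distributions. Equation (11) of Zakai and Ritov (2009) asserts that $\mu(B_{x,r})/\mu(B_{x,qr})\to q^{-d}$ almost everywhere. It is obtained by cancelling the limit of $r^d/\mu(B_{x,r})$, but that limit can be zero. At an atom the ratio tends to 1, and for some measures it is unbounded at almost every point (see Orponen and Sahlsten, 2011). We never take a limit of this ratio.

Our ingredients come from several earlier works. From Zakai and Ritov (2009) we keep the scheme of implications, the view of a local sample as a sample from a conditioned distribution, and the change of measure between two concentric balls. The covering bound with equal radii is a classical tool in kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). Its version for unequal radii appears in Aldaz and Caldera (2024, Theorem 4.7). Combining such a bound with continuous approximation goes back to Stone (1977), and Aldaz (2019) does so for averages over balls. Our contribution is the linear form of WCM, which lets this technique handle an arbitrary learning method.

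We know of no other proof of the theorem. Zakai and Ritov (2008) treat a different notion of locality, in which distant data are altered. Work on localized support vector machines (e.g., Dumpert, 2017; Köhler, 2023) concerns particular methods.

Section 2 fixes notation, and Sections 3 and 4 introduce the local and global properties. Section 5 gives the main result. Sections 6 and 7 carry it over to localizable sets and to classification, and Section 8 concludes. The proof that WCM implies UALC is in Appendix A.

## 2. Preliminaries

All distributions $P$ live on $X\times Y$, for fixed bounded sets $X\subset\mathbb R^d$ and $Y\subseteq[-M,M]$. We write $\mu$ for the marginal on $X$, and $\|h\|_1=\int|h|\,d\mu$. A *learning method* is a function $f(S,x)\in[-M,M]$ of a finite, possibly empty, training sequence $S$ and a point $x$, measurable for each length of $S$. With $S_n$ and $x$ drawn independently from $P$, put

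$$D_n(f,g)=E|f(S_n,x)-g(S_n,x)|,\qquad L_n(f)=D_n(f,f^*).$$

The method $f$ is **consistent** on $P$ if $L_n(f)\to0$. A property stated without naming a distribution is required on all distributions.

Let $B_{x,r}$ be the closed ball with center $x$ and radius $r>0$. For $x\in\operatorname{supp}\mu$, and so for almost every $x$, let $P_{x,r}$ be $P$ conditioned on the input lying in $B_{x,r}$. Its regression function is still $f^*$.

Besides the theorems of Tonelli and Fatou, we use one textbook fact. For every finite Borel measure $\mu$ on $\mathbb R^d$, the continuous functions with compact support are dense in $L^1(\mu)$ (Rudin, 1987, Theorems 2.18 and 3.14).

## 3. Local Behavior

The definitions in this section and the next are those of Zakai and Ritov (2009), in abbreviated notation. Let $S(x,r)$ be the subsequence of $S$ whose inputs lie in $B_{x,r}$. For $r,q>0$ put

$$\bar f|_r^q(S,x)=E_{x'\sim P_{x,qr}}\,f(S(x,r),x').$$

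Thus we train within radius $r$ of $x$, and average the response within radius $qr$.

The radii come from a *grid* $T=\{T_0>T_1>\cdots\}$ with $T_k\to0$. Let $\mathcal R(T)$ be the set of nonincreasing sequences in $T$ that tend to 0. Let $\mathcal Q(T)$ be the set of maps $Q:T\to T$ with $\{Q(T_k)\}\in\mathcal R(T)$. Both sets are ordered pointwise. A pair $(Q,R)$ defines the *smoothed local version*

$$f^{Q,R}(S_n,x)=\bar f|_{R_n}^{Q(R_n)}(S_n,x).$$

We say that a statement holds **for all slow $(Q,R)$** if, for every grid $T$, it holds under the quantifiers

$$\exists Q^\circ\quad\forall Q\ge Q^\circ\quad\exists R^\circ\quad\forall R\ge R^\circ,$$

where $Q^\circ,Q\in\mathcal Q(T)$ and $R^\circ,R\in\mathcal R(T)$.

**Definition 1** *A method $f$ is **Uniformly Approximately Localizable (UAL)** on $P$ if $D_n(f^{Q,R},f)\to0$ for all slow $(Q,R)$. It has **Uniform Approximate Local Consistency (UALC)** on $P$ if $L_n(f^{Q,R})\to0$ for all slow $(Q,R)$.*

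**Lemma 2** *On any $P$, any two of consistency, UAL and UALC imply the third.*

*Proof.* Apply the triangle inequality for $D_n$ to $f$, $f^*$ and $f^{Q,R}$. To deduce consistency we need one pair $(Q,R)$ that serves for both UAL and UALC. On any grid, let $Q$ be the pointwise maximum of the two maps $Q^\circ$, and then let $R$ be the pointwise maximum of the two resulting sequences $R^\circ$. ∎

## 4. Global Properties

Write $E_n(f)=Ef(S_n,x)$ and $E(f^*)=Ef^*(x)$. The corresponding mean absolute deviations are

$$\mathrm{MAD}_n(f)=E|f(S_n,x)-E_n(f)|,\qquad \mathrm{MAD}(f^*)=E|f^*(x)-E(f^*)|.$$

**Definition 3** *A method $f$ is **Weakly Consistent in Mean (WCM)** if there is a function $H$, with $\lim_{t\to0}H(t)=H(0)=0$, such that for every $P$ both $\limsup_n|E_n(f)-E(f^*)|$ and $\limsup_n\mathrm{MAD}_n(f)$ are at most $H(\mathrm{MAD}(f^*))$.*

Let $V_n=E|f(S_n,x)-E(f^*)|$. Each of $|E_n(f)-E(f^*)|$ and $\mathrm{MAD}_n(f)$ is at most $2V_n$, and their sum is at least $V_n$. Up to doubling $H$, WCM is therefore equivalent to

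$$\limsup_n V_n\le H(\mathrm{MAD}(f^*))\quad\text{for every }P.\tag{1}$$

In particular, consistency implies WCM, because $V_n\le L_n(f)+\mathrm{MAD}(f^*)$.

We will use WCM in the following linear form.

**Lemma 4** *If $f$ is WCM, then for every $\varepsilon>0$ there is a finite $K>0$ such that, for every $P$ and every $a\in\mathbb R$,*

$$\limsup_n E|f(S_n,x)-a|\le\varepsilon+K\,E|f^*(x)-a|.\tag{2}$$

*Proof.* Choose $\delta>0$ so that the function $H$ in (1) is at most $\varepsilon$ on $[0,\delta]$. Since always $V_n\le2M$,

$$\limsup_nV_n\le\varepsilon+(2M/\delta)\,\mathrm{MAD}(f^*).$$

Put $\Delta=E|f^*(x)-a|$. Then $|E(f^*)-a|\le\Delta$, so $\mathrm{MAD}(f^*)\le2\Delta$ and $E|f(S_n,x)-a|\le V_n+\Delta$. Hence $K=1+4M/\delta$ works. ∎

## 5. Main Result

One implication remains.

**Lemma 5** *WCM implies UALC.*

The proof, in Appendix A, applies (2) on each ball $B_{x,r}$ and integrates over the center. It shows that, for fixed $q$, the loss of $\bar f|_r^q$ vanishes when first $n\to\infty$ and then $r\to0$. A diagonal argument supplies the sequences.

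**Theorem 6 (Zakai and Ritov, 2009)** *For a learning method $f$, the following are equivalent:*

1. *$f$ is consistent.*
2. *$f$ is UAL and WCM.*
3. *$f$ is UAL and UALC.*

*Proof.* A consistent method is WCM by Section 4, hence UALC by Lemma 5, hence UAL by Lemma 2. So 1 implies 2. Lemma 5 shows that 2 implies 3, and Lemma 2 shows that 3 implies 1. ∎

## 6. Localizable Sets of Distributions

A set $\mathbb P$ of distributions is **localizable** if it contains $P_{x,r}$ whenever $P\in\mathbb P$, $x\in\operatorname{supp}\mu$ and $r>0$. A property holds *on $\mathbb P$* if its definition holds with $P$ ranging over $\mathbb P$.

**Corollary 7** *Lemma 5 and Theorem 6 hold on every localizable set $\mathbb P$.*

*Proof.* Restrict $P$ to $\mathbb P$ throughout. The only step that passes from one distribution to another is the derivation of (4) in Appendix A. It applies (2) to $P_{x,r}$, which belongs to $\mathbb P$. ∎

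## 7. Classification

Now let labels and classifiers $c(S,x)$ take values in $\{-1,+1\}$, with $M=1$. Set $\operatorname{sign}0=1$ and $c^*=\operatorname{sign}f^*$, and let

$$\widetilde D_n(c,c')=E\big[\,|c(S_n,x)-c'(S_n,x)|\,|f^*(x)|\,\big].$$

A classifier $c$ is **C-consistent** if $\widetilde D_n(c,c^*)\to0$, which means that its expected 0-1 loss tends to the Bayes loss. It is **C-UAL** if $\widetilde D_n(\operatorname{sign}c^{Q,R},c)\to0$ for all slow $(Q,R)$.

Zakai and Ritov obtain the next result, their Theorem 10, by multiplying $c$ by a kernel estimate of $|f^*|$. Since Lemma 5 needs only WCM, the absolute value of the mean label is enough.

**Theorem 8** *On any localizable set, C-consistency implies C-UAL.*

*Proof.* Let $\bar y(S)$ be the mean label of $S$, with $\bar y(\emptyset)=0$. Put $f(S,x)=c(S,x)\,|\bar y(S)|$ and $u=E(f^*)$. Passing from $c|\bar y|$ to $u$ through $c|u|$, $c|f^*|$ and $f^*$ gives

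$$|f-u|\le|\bar y-u|+2|f^*-u|+|c-c^*|\,|f^*|.$$

By the law of large numbers and C-consistency, (1) holds on the given set with $H(t)=2t$. So $f$ is UALC there, by Corollary 7.

The factor $|\bar y|$ does not depend on the query point, so $f^{Q,R}$ is a nonnegative multiple of $c^{Q,R}$. Wherever $\operatorname{sign}c^{Q,R}\ne c^*$ we therefore have $|f^*|\le|f^{Q,R}-f^*|$, as in the usual analysis of plug-in rules (Devroye et al., 1996). Thus, for all slow $(Q,R)$,

$$\widetilde D_n(\operatorname{sign}c^{Q,R},c)\le2L_n(f^{Q,R})+\widetilde D_n(c^*,c)\to0.\qquad∎$$

## 8. Concluding Remarks

The proof of Lemma 5 separates the roles of the method and of the space. Apart from boundedness, the method enters only through (2), which says that it can learn nearly constant targets. The space enters through continuous approximation, and through the fact that a ball of radius $r$ splits into a bounded number of pieces of diameter at most $qr$. The small-scale behavior of $\mu$ at individual points plays no part, so atoms and singular marginals need no separate treatment.

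## Appendix A. Proof of Lemma 5

We need two elementary facts. The first is the covering bound discussed in Section 1, and the second is a standard diagonal argument.

**Lemma 9** *For each $q\in(0,1]$ there is a finite $N_q$ such that, for all $r>0$ and all measurable $h\ge0$,*

$$\int\frac{1}{\mu(B_{x,qr})}\int_{B_{x,r}}h(z)\,d\mu(z)\,d\mu(x)\le N_q\|h\|_1.$$

*Proof.* Partition the unit ball into finitely many Borel sets of diameter at most $q$, and let $N_q$ be their number. By scaling, any ball $B_{z,r}$ splits into $N_q$ sets $A_i$ of diameter at most $qr$. If $x\in A_i$ then $A_i\subseteq B_{x,qr}$, so

$$\int_{B_{z,r}}\frac{d\mu(x)}{\mu(B_{x,qr})}\le\sum_{i:\,\mu(A_i)>0}\frac{\mu(A_i)}{\mu(A_i)}\le N_q.$$

Multiply by $h(z)$, integrate over $z$, and exchange the integrals. ∎

**Lemma 10** *Let $T$ be a grid, and let $a_k:T\to\mathbb R$ satisfy $\limsup_ka_k(t)\le0$ for each $t\in T$. Then there is $\{t_k^\circ\}\in\mathcal R(T)$ such that $\limsup_ka_k(t_k)\le0$ for every sequence $\{t_k\}\ge\{t_k^\circ\}$ in $T$.*

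*Proof.* Choose $0=k_0<k_1<\cdots$ so that, for $j\ge1$ and $k\ge k_j$, we have $a_k\le1/j$ on the finite set $\{T_0,\dots,T_j\}$. For $k_j\le k<k_{j+1}$ put $t_k^\circ=T_j$. Any $t_k\ge t_k^\circ$ then lies in that finite set. ∎

Now let $f$ be WCM, and fix $P$.

**Fixed radii.** We claim that, for each $q\in(0,1]$,

$$\lim_{r\to0}\ \limsup_n L_n(\bar f|_r^q)=0.\tag{3}$$

Take $\varepsilon>0$ and let $K$ be as in Lemma 4. Let $g$ be continuous with compact support. Its modulus of continuity $w(r)=\sup_{\|x-z\|\le r}|g(x)-g(z)|$ tends to 0 with $r$.

Fix $r>0$ and $x\in\operatorname{supp}\mu$. Since $B_{x,qr}\subseteq B_{x,r}$,

$$E_{S_n}\big|\bar f|_r^q(S_n,x)-g(x)\big|\le\frac{\mu(B_{x,r})}{\mu(B_{x,qr})}\,E_{S_n}E_{z\sim P_{x,r}}\big|f(S_n(x,r),z)-g(x)\big|.$$

Given its size, $S_n(x,r)$ is an i.i.d. sample from $P_{x,r}$. That size is binomial with parameters $n$ and $\mu(B_{x,r})>0$, so it tends to infinity in probability. As the integrand is bounded, the upper limit of the expectation on the right is at most its upper limit along deterministic sample sizes. We bound the latter by (2), applied to $P_{x,r}$ with $a=g(x)$. Using $|f^*(z)-g(x)|\le w(r)+|f^*(z)-g(z)|$ for $z\in B_{x,r}$, we get

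$$\limsup_nE_{S_n}\big|\bar f|_r^q(S_n,x)-g(x)\big|\le\frac1{\mu(B_{x,qr})}\int_{B_{x,r}}\big(\varepsilon+Kw(r)+K|f^*-g|\big)\,d\mu.\tag{4}$$

Integrate over $x$. On the left, Fatou's lemma for upper limits applies because the expectations are at most $M+\sup|g|$. On the right, use Lemma 9. With the triangle inequality this gives

$$\limsup_nL_n(\bar f|_r^q)\le\|f^*-g\|_1+N_q\big(\varepsilon+Kw(r)+K\|f^*-g\|_1\big).$$

Let $r\to0$, then $g\to f^*$ in $L^1(\mu)$, and finally $\varepsilon\to0$. This proves (3).

**Slow sequences.** Fix a grid $T$, and put

$$\ell_n(r,q)=L_n\big(\bar f|_r^{\min(q,1)}\big),\qquad\ell(r,q)=\limsup_n\ell_n(r,q).$$

By (3), Lemma 10 applies to $a_k(q)=\ell(T_k,q)$. Set $Q^\circ(T_k)=t_k^\circ$, and fix any $Q\ge Q^\circ$ in $\mathcal Q(T)$. Then $\ell(r,Q(r))\to0$ as $r\to0$ in $T$.

By the definition of $\ell$, Lemma 10 also applies to $b_n(r)=\ell_n(r,Q(r))-\ell(r,Q(r))$. Call the resulting sequence $R^\circ$. For every $R\ge R^\circ$ in $\mathcal R(T)$,

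$$\limsup_n\ell_n(R_n,Q(R_n))\le\limsup_nb_n(R_n)+\lim_n\ell(R_n,Q(R_n))\le0.$$

For large $n$ we have $Q(R_n)\le1$, so $\ell_n(R_n,Q(R_n))=L_n(f^{Q,R})$. Hence $f$ is UALC on $P$. ∎
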